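# The label complexity of estimating the error of the best halfspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Active tolerant testing asks whether the error of the best classifier in a class can be estimated with fewer labels than it takes to find that classifier, when labels are requested adaptively from an unlabeled pool. Blum and Hu (COLT 2018) showed that it can for unions of intervals. We answer the question negatively for halfspaces under the $n$-dimensional Gaussian distribution, the other main example of active testing. For every sufficiently small, at least inverse-polynomial accuracy $\varepsilon$, estimation takes $\Theta(n/\varepsilon^2)$ labels, the cost of passive agnostic learning. The lower bound loses no logarithmic factor and holds for pools of size up to $\exp(n^{1-\delta})$, for any fixed $\delta>0$. It applies even to deciding whether the labels are pure noise, a task for which a pool of size $e^n$ removes the dependence on $n$. As a side result, approximating the optimal error within a small constant relative accuracy needs $\Omega(n)$ labels, however small that error is.

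## 1 Introduction

Before paying to label a large data set, one would like to know whether the intended hypothesis class can fit it. Active property testing (Balcan et al., 2012) formalizes this task. An algorithm receives a pool of unlabeled points, requests a few labels adaptively, and decides whether the target belongs to the class or is far from it. Balcan et al. showed that testing is much cheaper than learning for two basic classes. Unions of intervals need a number of labels independent of the number of intervals. Halfspaces under the Gaussian distribution on $\mathbb R^n$ need only $\tilde O(\sqrt n)$ labels.

Such a tester is of limited use when no classifier fits perfectly. Blum and Hu (2018) therefore asked whether one can estimate the *error of the best classifier* with fewer labels than learning requires. They gave a positive answer for unions of intervals. For Gaussian halfspaces the question has, to our knowledge, remained open. A positive answer was plausible, since with membership queries the cost of estimation does not depend on the dimension (De et al., 2021).

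Our contributions are as follows.

- **P.1** Estimating the optimal error to accuracy $\varepsilon$ takes $\Theta(n/\varepsilon^2)$ labels, even with a pool of size $\exp(n^{1-\delta})$.
- **P.2** Behind this is a uniform bound on a likelihood ratio. Under a randomly oriented signal, *every* labeling of *every* set of $cn/\varepsilon^2$ pool points is almost as likely as under pure noise.
- **P.3** The range of pool sizes is nearly optimal for the underlying detection problem.
- **P.4** The lower bound remains linear in $n$ when the optimal error is arbitrarily small.

Our starting point is an idea of Marinov and Zimmert (2021), who used it to rule out model selection in contextual bandits. They show that detecting whether any expert is biased costs as many revealed rounds as identifying the biased expert. Their Lemma 2 works directly with the likelihood ratio between the mixture of all alternatives and the null. Their Lemma 3 covers learners that inspect the contexts before choosing what to reveal, by a union bound over the possible sets of revealed rounds.

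We follow both steps, with hidden directions in place of experts and pool points in place of contexts. Two obstacles arise. Their likelihood ratio averages independent terms, whereas ours integrates dependent terms over a sphere. Moreover, a union bound over $q$ labels from a pool of size $u$ costs $u^q$, which a second-moment estimate cannot pay for. Our main technical work is a lower-tail bound strong enough for this union bound.

**Related work.** Matulef et al. (2010) test halfspaces with a dimension-free number of membership queries. Harms (2019) and Chen et al. (2026a) give sample-based testers whose dependence on the dimension is $\tilde O(\sqrt n)$. These testers do not estimate the optimal error. Kong and Valiant (2018) estimate it from a sublinear number of samples when the labels follow a logistic model.

In the active Gaussian model, Balcan et al. (2012) prove a lower bound of $\tilde\Omega(n^{1/3})$. The Gaussian distinguishing theorem of Aaronson and Ambainis (2015), applied to a polynomial pool, reaches $\tilde\Omega(\sqrt n)$. Nearly linear and linear lower bounds are known for distribution-free testing (Blais et al., 2021; Chen and Patel, 2022; Chen et al., 2026b), where the adversary also chooses the marginal. Bounds on likelihood ratios that hold uniformly over subsets of a pool were used for dictators by Balcan et al. (2012) and for parities by Alon et al. (2016).

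Our hard environments are the hidden-direction instances of Diakonikolas et al. (2017), with the link function of Diakonikolas et al. (2021). For passive samples, a standard second-moment calculation shows that they are hard to detect. What is new here is the treatment of the pool. Three tools in our proof have earlier relatives. Pruning is a form of the truncated second-moment method (see Perry et al., 2018). Lemma 2 is a Gaussian moment inequality of the kind in Soulier (2001). Our count of restart histories resembles the analysis of Moser and Tardos (2010).

| Task | Access | Upper bound | Lower bound |
|---|---|---|---|
| Estimation | membership queries | $O_\varepsilon(1)$ | |
| Estimation and detection | pool, $u\le\exp(n^{1-\delta})$ | $O(n/\varepsilon^2)$ | $\boldsymbol{\Omega(n/\varepsilon^2)}$ |
| Detection | pool, $u=e^n$ | $\boldsymbol{O_\varepsilon(1)}$ | |

*Table 1: Number of labels, with the results proved here in bold. Section 4 gives the range of $\varepsilon$. The upper bound in the second row needs a pool of at least that size.*

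**Notation.** We write $\gamma=N(0,I_n)$, and $\mu$ for the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^n$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. In integrals over pairs $(w,w')\in\mathbb S^2$, we abbreviate $R=\langle w,w'\rangle$.

## 2 Problem setting

**Environments.** An environment is a Borel function $f:\mathbb R^n\to[-1,1]$. The pool consists of independent points $x_1,\dots,x_u\sim\gamma$. Given the pool, the labels $y_i\in\{\pm1\}$ are independent with means $f(x_i)$, and each is drawn once.

An algorithm sees the whole pool and reveals at most $q$ labels. Each choice may depend on the pool, the earlier labels and internal randomness. We set
$$\operatorname{err}_f(h)=\tfrac12\big(1-\mathbb E_{x\sim\gamma}[f(x)h(x)]\big),\qquad \operatorname{OPT}(f)=\min_h\operatorname{err}_f(h),$$
where $h$ ranges over the halfspaces $\operatorname{sign}(\langle w,x\rangle-\theta)$ and the two constants. Property testing usually takes $f$ to be $\pm1$-valued. Our lower bounds for estimation hold under this restriction too (Appendix B.5).

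**Tasks.** Each task must be solved with probability at least $2/3$.

- *Estimation to accuracy $\varepsilon$:* output a number within $\varepsilon$ of $\operatorname{OPT}(f)$.
- *Detection with gap $\varepsilon$:* answer "noise" if $f\equiv0$, and "signal" if $\operatorname{OPT}(f)\le\frac12-\varepsilon$.

Estimation to accuracy $\varepsilon$ solves detection with gap $3\varepsilon$.

**Open problem.** For Gaussian halfspaces, the question of Blum and Hu reads as follows. For every fixed $\varepsilon>0$, is estimation to accuracy $\varepsilon$ possible with
$$u=\operatorname{poly}(n)\qquad\text{and}\qquad q=o(n)\,?\tag{1}$$

## 3 Upper bounds

The baseline makes no use of unlabeled points. Halfspaces have VC dimension $n+1$, so uniform convergence (Talagrand, 1994) gives the following known bound.

**Theorem 1.** *With $u=q=O(n/\varepsilon^2)$, the smallest empirical error of a halfspace estimates $\operatorname{OPT}$ to accuracy $\varepsilon$, and a minimizer has error at most $\operatorname{OPT}+2\varepsilon$.*

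A very large pool contains correlated pairs of points, and their labels can be compared.

**Theorem 2.** *For $0<\varepsilon<\frac12$ there is $K=O(\varepsilon^{-4})$ such that, for every $r\in(0,\frac12]$, detection with gap $\varepsilon$ is possible with*
$$q=O(\varepsilon^{-4}r^{-2K}),\qquad u=O(q^2e^{2nr^2}).$$

The proof is in Appendix A. For fixed $\varepsilon$ and large $n$, the choice $r=\frac12$ uses $O_\varepsilon(1)$ labels and a pool of size at most $e^n$. The choice $r=n^{-\delta/2}/2$ uses a pool of size at most $\exp(n^{1-\delta})$, and $o(n)$ labels if $\delta<1/K$. Thus in the next theorem $\delta$ must be positive and $\varepsilon_0$ must depend on it.

## 4 Lower bounds

Our main result matches Theorem 1 up to a constant factor.

**Theorem 3.** *For every $\delta\in(0,1)$ and $C\ge1$ there are $c,\varepsilon_0>0$ such that the following holds for all sufficiently large $n$. If $n^{-C}\le\varepsilon\le\varepsilon_0$ and $u\le\exp(n^{1-\delta})$, then no algorithm solves detection with gap $\varepsilon$ using at most $cn/\varepsilon^2$ labels.*

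**Corollary 1.** *For these pool sizes and $n^{-C}\le\varepsilon\le\varepsilon_0/3$, estimation to accuracy $\varepsilon$ requires $\Omega(n/\varepsilon^2)$ labels. In particular, the answer to (1) is negative.*

*Proof.* Apply Theorem 3 with gap $3\varepsilon$. ∎

For polynomial pools, the condition $\varepsilon\ge n^{-C}$ loses nothing. If $u\le n^{2C}$, then even revealing the whole pool does not suffice at accuracy $n^{-C}$.

### 4.1 Hidden-direction environments

Let $z\sim N(0,1)$. A *link of order $k$* is a Borel function $g:\mathbb R\to[-1,1]$ with
$$\mathbb E[g(z)z^j]=0\quad(0\le j<k),\qquad \kappa:=\mathbb E[g(z)\operatorname{sign}(z)]>0.$$
Such a link exists for every $k$. The polynomials of degree less than $k$ form a closed subspace of $L^1(N(0,1))$ that does not contain the sign function. The Hahn–Banach theorem then supplies $g$.

For $w\in\mathbb S$ and an amplitude $\Delta\le1$, let $f_w(x)=\Delta g(\langle w,x\rangle)$. In this environment, the halfspace $\operatorname{sign}\langle w,x\rangle$ has error $\frac12-\frac{\kappa\Delta}{2}$.

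Draw $w\sim\mu$. Given the pool, the labels on a set $A\subset\{1,\dots,u\}$ equal $y\in\{\pm1\}^A$ with probability $2^{-|A|}Z(A,y)$, where
$$Z(A,y)=\int\prod_{i\in A}\big(1+\Delta y_i\,g(\langle w,x_i\rangle)\big)\,\mu(dw).$$
So $Z$ is the likelihood ratio of the mixture against pure noise.

**Theorem 4.** *For every $\delta\in(0,1)$ and $C\ge1$ there are integers $k,J$ such that the following holds for all sufficiently large $n$. Let $g$ be a link of order $k$, and suppose that*
$$0<\Delta\le2^{-J},\qquad q\le\min\Big\{n^C,\frac{n}{2048\Delta^2}\Big\},\qquad u\le\exp(n^{1-\delta}).$$
*Then, with probability at least $1-1/n$ over the pool,*
$$Z(A,y)\ge1-\frac4n\qquad\text{for all }A\text{ with }|A|\le q\text{ and all }y\in\{\pm1\}^A.$$

The bound is one-sided, which is all that we need.

*Proof of Theorem 3.* Apply Theorem 4 with $2C+1$ in place of $C$. Set
$$\Delta=2\varepsilon/\kappa,\qquad \varepsilon_0=\kappa2^{-J-1},\qquad c=\kappa^2/8192.$$
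Then $q=\lfloor cn/\varepsilon^2\rfloor$ is admissible, and $\operatorname{OPT}(f_w)\le\frac12-\varepsilon$ for every $w$.

Fix the pool and the algorithm's internal randomness. The algorithm becomes a decision tree, each leaf of which specifies a set $A$ with $|A|\le q$ and labels $y$ on it. That leaf has probability $2^{-|A|}$ under pure noise and $2^{-|A|}Z(A,y)$ under the mixture. Summing over the leaves that answer "noise" and averaging gives
$$\int\mathbb P_{f_w}(\text{noise})\,\mu(dw)\ge\mathbb P_{0}(\text{noise})-\frac5n.$$
If $\mathbb P_0(\text{noise})\ge\frac23$, the algorithm therefore errs with probability more than $\frac13$ in some environment $f_w$. ∎

### 4.2 Adding one fresh point

Throughout the proof of Theorem 4, we use the parameters
$$\beta=\frac\delta7,\quad \rho=n^{-\beta},\quad s=\rho\sqrt n,\quad p=2\lceil n^{1-5\beta}\rceil,\quad \eta=n^{-2C-4},\quad k=\Big\lceil\frac{2C+7}{\beta}\Big\rceil,\quad J=\Big\lfloor\frac C\beta\Big\rfloor+1.$$
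We take $n$ large in terms of $\delta$ and $C$. In particular, $\rho\le1/16$.

We will multiply $\mu$ by the factors in $Z(A,y)$ one at a time, discarding mass wherever the measure becomes too concentrated. All measures on $\mathbb S$ that arise have bounded densities with respect to $\mu$, jointly measurable in $w$ and the pool.

Let $P_w$ be the density of $N(sw,I_n)$, and let $Q=\int P_w\,\mu(dw)$. For $\lambda\in[\frac18,\frac14]$ define
$$M(w,w')=\int_{\mathbb R^n}\frac{P_w(v)P_{w'}(v)}{Q(v)}\,dv,\qquad F_\lambda(w,w')=e^{\lambda nR^2}+M(w,w').$$
The *potential* of a nonnegative measure $\nu$ on $\mathbb S$ is
$$\Phi_\lambda(\nu)=1-\nu(\mathbb S)+\frac1n\iint F_\lambda\,d\nu\,d\nu.$$
A small potential certifies large mass, since $\nu(\mathbb S)\ge1-\Phi_\lambda(\nu)$. The first term of $F_\lambda$ penalizes pairs with large overlap. The second penalizes a bias in any one direction.

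The *pruning* of $\nu$ is its restriction $\tilde\nu$ to
$$\Big\{w:\int F_\lambda(w,w')\,\nu(dw')\le n\Big\}.$$
For $|a|\le1$ and $x\in\mathbb R^n$, the *update* of $(\nu,\lambda)$ by $(a,x)$ is
$$\nu^+(dw)=\big(1+a\,g(\langle w,x\rangle)\big)\tilde\nu(dw),\qquad \lambda^+=\lambda-\frac{128a^2}{n}.$$
We call $x$ *bad* for $(\nu,\lambda,a)$ if $\Phi_{\lambda^+}(\nu^+)>\Phi_\lambda(\nu)+2\sqrt\eta$.

**Lemma 1.** *For every $\nu$, and all $\lambda$ and $|a|\le1$ with $\frac18\le\lambda^+\le\lambda\le\frac14$, a point $x\sim\gamma$ is bad with probability at most $2e^{-p}$.*

The proof is in Appendix B.2. Each label consumes an amount of $\lambda$ of order $\Delta^2/n$, which explains the threshold $n/\Delta^2$.

### 4.3 From fresh points to the pool

A set chosen from the pool may contain bad points. We remove them by a recursion with $J$ levels. Put
$$q_j=q\rho^j,\qquad \Delta_j=2^j\Delta,\qquad \lambda_J=\tfrac14,\qquad \lambda_j=\lambda_{j+1}-\frac{128\,q_j\Delta_j^2}{n}.$$
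Since $\sum_jq_j\Delta_j^2\le2q\Delta^2$, we have $\lambda_0\ge\frac18$. Also $q_J<1$ and $\Delta_J\le1$.

For each $j$, each set $A$ with $|A|\le q_j$ and each labeling $y$, we define a measure $\nu_j(A,y)$. At level $J$ only the empty set occurs, and its measure is $\mu$. For $j<J$, let $\nu_j(A,y)$ be the average output of the following procedure over uniform coins $\sigma\in\{0,1\}^A$.

> **Procedure at level $j$.** Start with an empty set $E$ of flagged indices.
>
> 1. If $|E|>q_{j+1}$, abort and output the zero measure.
> 2. Set $\nu=\nu_{j+1}(\{i\in E:\sigma_i=1\},y)$ and $\lambda=\lambda_{j+1}$.
> 3. Go through $i\in A\setminus E$ in increasing order. If $x_i$ is bad for $(\nu,\lambda,\Delta_jy_i)$, add $i$ to $E$ and return to step 1. Otherwise update $(\nu,\lambda)$ by $(\Delta_jy_i,x_i)$.
> 4. Output $\nu$.

*Idea of the proof of Theorem 4.* A flagged point is either dropped or moved to the front with doubled amplitude. This leaves its factor unchanged on average, so the mass of $\nu_0(A,y)$ is a lower bound on $Z(A,y)$.

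Moving a point to the front can make other points bad, and these dependencies can be circular. The coins break the circularity. Once we condition on all points with coin 1, the dropped points can be exposed in a single order, and Lemma 1 applies to each of them.

A union bound over sets, labels and histories then shows that few points are dropped. Since the coins are fair, few points are flagged. Hence the procedure rarely aborts, and the potential stays small. Appendix B.3 contains the formal proof.

## 5 Implications

### 5.1 Small optimal error

The environments above have optimal error close to $\frac12$. Placing them in a thin slab around a known hyperplane gives a lower bound at every error level.

**Corollary 2.** *Fix $\delta\in(0,1)$ and $C\ge1$. There is $c'>0$ such that the following holds in dimension $n+1$, for large $n$ and $u\le\exp(n^{1-\delta})$. If $\alpha\in(0,\frac12)$ and $n^{-C}\le\varepsilon/\alpha\le c'$, then distinguishing $\operatorname{OPT}=\alpha$ from $\operatorname{OPT}\le\alpha-\varepsilon$ requires*
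$$\Omega\Big(\frac{n\alpha^2}{\varepsilon^2\ln(\alpha/\varepsilon)}\Big)$$
*labels.*

The proof is in Appendix B.4. Taking $\varepsilon=c'\alpha$ shows that a small constant relative accuracy costs $\Omega(n)$ labels at every $\alpha$. In contrast, $\tilde O_\alpha(\sqrt n)$ labels distinguish a halfspace from a function at distance $\alpha$ from all halfspaces (Balcan et al., 2012).

### 5.2 Choosing between models

Let $\mathcal H$ be any class that contains the homogeneous halfspaces, such as polynomial threshold functions or threshold networks. Under pure noise, every classifier has error $\frac12$. Under $f_w$, the constant classifiers still have error $\frac12$, because $\mathbb E g(z)=0$, while $\mathcal H$ achieves $\frac12-\varepsilon$.

In the range of Theorem 3, deciding whether $\mathcal H$ improves on the best constant by $\varepsilon$ therefore takes $\Omega(n/\varepsilon^2)$ labels. This is tight whenever $\mathcal H$ has VC dimension $O(n)$.

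## 6 Conclusion

For Gaussian halfspaces and pools of size up to $\exp(n^{1-\delta})$, estimating the optimal error costs as many labels as agnostic learning, up to a constant factor. We have not determined the cost for pool sizes between this range and $e^n$, nor whether the logarithm in Corollary 2 is necessary.

## A Upper bound proofs

*Proof of Theorem 2.* Superscripts denote Hermite components. Every halfspace $h$ satisfies $\|h^{>K}\|_2^2=O(K^{-1/2})$ with an absolute constant (Klivans et al., 2008). Choose $K=O(\varepsilon^{-4})$ so that $\|h^{>K}\|_2\le\varepsilon$.

If $\operatorname{OPT}(f)\le\frac12-\varepsilon$, then $\mathbb E[fh]\ge2\varepsilon$ for some $h$, and hence $\|f^{\le K}\|_2\ge\varepsilon$. For a pair of $r$-correlated standard Gaussian points, the product of the two labels has mean
$$\sum_{j\ge0}r^j\|f^{=j}\|_2^2\ge r^K\varepsilon^2.$$
Under pure noise it has mean zero. By Chebyshev's inequality, $N=O(\varepsilon^{-4}r^{-2K})$ independent pairs distinguish the two cases with probability $0.9$.

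It remains to obtain such pairs. Let $D$ be the density of a correlated pair with respect to $\gamma\otimes\gamma$. Under the correlated law, $D$ has mean $(1-r^2)^{-n}\le e^{2nr^2}$. Split the pool into pairs, and accept each with probability $\min\{1,D/B\}$, where $B=100Ne^{2nr^2}$.

By Markov's inequality, $\min\{D,B\}$ has integral at least $1-1/(100N)$. So an accepted pair is within total variation $1/(100N)$ of the correlated law, and the acceptance probability is at least $1/(2B)$. A pool of size $O(NB)$ yields $N$ accepted pairs with probability $0.9$. The total failure probability is at most $0.21$. ∎

## B Lower bound proofs

### B.1 Two Gaussian estimates

**Lemma 2.** *Let $X\sim N(0,\Gamma)$ in $\mathbb R^\ell$, and let $D=\operatorname{diag}(d_1,\dots,d_\ell)$ with $0<d_i\le1$. If $-D^2/2\preceq\Gamma-I\preceq D^2/2$, then*
$$\Big|\mathbb E\prod_{i=1}^\ell g(X_i)\Big|\le(4/3)^{\ell/4}\prod_{i=1}^\ell d_i^k.$$

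*Proof.* Let $V=D^{-1}(\Gamma-I)D^{-1}$, so that $\|V\|\le\frac12$. We may write
$$X=DX'+(I-D^2)^{1/2}G$$
with independent $X'\sim N(0,I+V)$ and $G\sim N(0,I)$. Integrating over $G$ gives
$$\mathbb E\prod_ig(X_i)=\mathbb E\prod_i(T_{d_i}g)(X_i'),$$
where $T_dg(t)=\mathbb E\,g(dt+\sqrt{1-d^2}\,z)$ is the Ornstein–Uhlenbeck operator.

The Hermite coefficients of $g$ below degree $k$ vanish, so $\|T_dg\|_2\le d^k$. The density of $N(0,I+V)$ with respect to $N(0,I)$ has $L^2$ norm $\det(I-V^2)^{-1/4}\le(4/3)^{\ell/4}$. The claim follows from the Cauchy–Schwarz inequality under $N(0,I)$. ∎

From now on, write $g_x(w)=g(\langle w,x\rangle)$.

**Lemma 3.** *Let $\pi$ be a finite signed measure on $\mathbb S^2$. Suppose that each marginal $m$ of $|\pi|$ satisfies*
$$\int e^{\langle b,w\rangle}\,m(dw)\le n^2e^{2|b|^2/s^2}\qquad\text{for all }b\in\mathbb R^n.\tag{2}$$
*Then, with probability at least $1-e^{-p}$ over $x\sim\gamma$,*
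$$\Big|\int g_x(w)g_x(w')\,d\pi\Big|\le64\int R^2\,\mathbf 1\{|R|>4\rho\}\,d|\pi|+\eta.$$

*Proof.* Where $|R|>\frac14$, the integrand on the left has absolute value at most $1\le16R^2$. We may therefore assume that $\pi$ is supported on $|R|\le\frac14$. Taking $b=0$ in (2) shows that $|\pi|$ has mass at most $n^2$.

*Step 1: independent pairs are nearly orthogonal.* Consider $p$ pairs $(w_j,w_j')$. Let $W$ be the Gram matrix of these $2p$ vectors, with its $p$ diagonal $2\times2$ blocks set to zero. We claim that
$$\omega:=|\pi|^{\otimes p}\big(\|W\|>\rho\big)\le2p\,(81n^2)^p\exp(-\rho^2s^2/768).\tag{3}$$

Fix a unit vector $t=(t_j,t_j')_{j\le p}$. Put
$$v_j=t_jw_j+t_j'w_j',\qquad S_j=v_1+\dots+v_j,\qquad U_j=2\langle v_j,S_{j-1}\rangle\,\mathbf 1\{|S_{j-1}|^2\le3\},$$
with $S_0=0$. With the first $j-1$ pairs fixed, Cauchy–Schwarz and (2) give, for every real $\xi$,
$$\int e^{\xi U_j}\,|\pi|(dw_j,dw_j')\le n^2\exp\big(48\xi^2(t_j^2+t_j'^2)/s^2\big).$$
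Integrate over the pairs from last to first, and optimize $\xi$ in Markov's inequality. For each $l\le p$, this gives
$$|\pi|^{\otimes p}\big(|U_1+\dots+U_l|>\rho/2\big)\le2n^{2p}\exp(-\rho^2s^2/768).$$

Suppose that none of these $p$ events occurs. We have $\sum_j|v_j|^2\le2$ and
$$|S_l|^2=\sum_{j\le l}|v_j|^2+\sum_{j\le l}2\langle v_j,S_{j-1}\rangle.$$
By induction, $|S_l|^2\le3$ for all $l$. All the indicators therefore equal one, and $|t^\top Wt|=|\sum_jU_j|\le\rho/2$.

The unit sphere of $\mathbb R^{2p}$ has a $\frac14$-net of size at most $9^{2p}$, and $\|W\|$ is at most twice the maximum of $|t^\top Wt|$ over this net. A union bound proves (3).

*Step 2: the $p$-th moment.* Let $H(x)=\int g_x(w)g_x(w')\,d\pi$. Since $p$ is even,
$$\mathbb E|H(x)|^p=\int\mathbb E\prod_{j=1}^pg_x(w_j)g_x(w_j')\;d\pi^{\otimes p}.$$
The covariance of the $2p$ projections of $x$ is the full Gram matrix. Write $R_j=\langle w_j,w_j'\rangle$. If $\|W\|\le\rho$, then Lemma 2 applies with $d^2=2|R_j|+2\rho\le1$ for both members of pair $j$. Otherwise we bound the inner expectation by one. Thus
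$$\|H\|_p\le\sqrt{4/3}\int(2|R|+2\rho)^k\,d|\pi|+\omega^{1/p}.$$

The integrand is at most $(10\rho)^k$ where $|R|\le4\rho$, and at most $(4|R|)^k\le16R^2$ elsewhere. By Markov's inequality, $|H(x)|\le e\|H\|_p$ with probability at least $1-e^{-p}$. As $e\sqrt{4/3}<4$, on this event
$$|H(x)|\le64\int R^2\,\mathbf 1\{|R|>4\rho\}\,d|\pi|+4n^2(10\rho)^k+e\,\omega^{1/p}.$$

For large $n$, the second term is at most $\eta/2$, because $\rho^k\le n^{-2C-7}$. The third is at most $\eta/2$ by (3), because $\rho^2s^2/p\ge n^\beta/4$. ∎

### B.2 The potential and proof of Lemma 1

**Lemma 4.** *The following hold for $\lambda\in[\frac18,\frac14]$.*

1. *$\Phi_\lambda(\nu)$ is convex in $\nu$ and nondecreasing in $\lambda$, and $\Phi_\lambda(\mu)\le3/n$.*
2. *If $|R|>4\rho$, then $F_\lambda\le2e^{\lambda nR^2}$.*
3. *For every nonnegative measure $\nu$ and every $b\in\mathbb R^n$,*
$$\int e^{\langle b,w\rangle}\,\nu(dw)\le\Big(\iint M\,d\nu\,d\nu\Big)^{1/2}e^{2|b|^2/s^2}.$$

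*Proof.* The even moments of a coordinate of $w\sim\mu$ are at most those of $N(0,1/n)$, and its odd moments vanish. Hence
$$\int e^{\langle b,w\rangle}d\mu\le e^{|b|^2/(2n)},\qquad \iint e^{\lambda nR^2}d\mu\,d\mu\le(1-2\lambda)^{-1/2}\le\sqrt2.$$

For part 1, note that $\iint M\,d\mu\,d\mu=\int Q=1$, which gives the bound on $\Phi_\lambda(\mu)$. The kernel $M$ is a Gram kernel, and $e^{\lambda nR^2}$ is a power series in $\langle w,w'\rangle$ with nonnegative coefficients. So $F_\lambda$ is positive semidefinite, which gives convexity. Monotonicity is immediate.

For part 2, let $\varphi$ be the density of $\gamma$. Jensen's inequality gives $Q\ge e^{-s^2/2}\varphi$. Therefore
$$M\le e^{s^2/2}\int\frac{P_wP_{w'}}{\varphi}=e^{s^2/2+s^2R}\le e^{2s^2}.$$
If $|R|>4\rho$, then $\lambda nR^2\ge2s^2$.

For part 3, let $P_\nu=\int P_w\,\nu(dw)$. By Cauchy–Schwarz,
$$\int e^{\langle b,w\rangle}d\nu\le\int e^{\langle b,v\rangle/s}P_\nu(v)\,dv\le\Big(\int\frac{P_\nu^2}{Q}\Big)^{1/2}\Big(\int e^{2\langle b,v\rangle/s}Q(v)\,dv\Big)^{1/2}.$$
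The first integral on the right equals $\iint M\,d\nu\,d\nu$. The second is at most $\exp(2|b|^2/s^2+2|b|^2/n)\le e^{4|b|^2/s^2}$. ∎

*Proof of Lemma 1.* Suppose that pruning removes mass $m$. Then it reduces $\iint F_\lambda\,d\nu\,d\nu$ by at least $nm$, so
$$\Phi_\lambda(\tilde\nu)\le\Phi_\lambda(\nu).\tag{4}$$

For $\tilde\nu$-almost every $w$ we have $\int F_\lambda(w,w')\,\tilde\nu(dw')\le n$. Together with $F_\lambda\ge1$ and Lemma 4, this gives
$$\tilde\nu(\mathbb S)\le n,\qquad \iint F_\lambda\,d\tilde\nu\,d\tilde\nu\le n^2,\qquad \int e^{\langle b,w\rangle}d\tilde\nu\le n\,e^{2|b|^2/s^2}.\tag{5}$$

Define
$$\chi(dw)=\Big(\frac2n\int F_{\lambda^+}(w,w')\,\tilde\nu(dw')-1\Big)\tilde\nu(dw),\qquad \pi=\frac1nF_{\lambda^+}\cdot(\tilde\nu\otimes\tilde\nu).$$
Neither measure depends on $x$. Expanding the potential gives
$$\Phi_{\lambda^+}(\nu^+)=\Phi_{\lambda^+}(\tilde\nu)+a\int g_x\,d\chi+a^2\int g_x(w)g_x(w')\,d\pi.\tag{6}$$

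We have $|\chi|\le\tilde\nu$. So the marginals of $|\chi\otimes\chi|$ are at most $n\tilde\nu$, and those of $\pi$ are at most $\tilde\nu$. By (5), both $\chi\otimes\chi$ and $\pi$ satisfy (2). With probability at least $1-2e^{-p}$, the conclusion of Lemma 3 holds for both, and we work on this event.

For $\chi\otimes\chi$, the second bound in (5) gives
$$\Big(\int g_x\,d\chi\Big)^2\le64\,(\tilde\nu\otimes\tilde\nu)(|R|>4\rho)+\eta\le64n^2e^{-2s^2}+\eta\le2\eta.$$
For $\pi$, part 2 of Lemma 4 gives
$$\int g_x(w)g_x(w')\,d\pi\le\frac{128}{n}\iint R^2e^{\lambda^+nR^2}\,d\tilde\nu\,d\tilde\nu+\eta.$$

By the definition of $\lambda^+$, we have $(1+128a^2R^2)e^{\lambda^+nR^2}\le e^{\lambda nR^2}$. Substituting in (6) and using (4),
$$\Phi_{\lambda^+}(\nu^+)\le\Phi_\lambda(\tilde\nu)+\sqrt{2\eta}+\eta\le\Phi_\lambda(\nu)+2\sqrt\eta.\qquad∎$$

### B.3 Proof of Theorem 4

We first record three properties of the procedure.

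- It terminates, because every restart enlarges $E$.
- A pass through step 3 makes at most $q_j$ updates, so $\lambda$ stays in $[\lambda_j,\lambda_{j+1}]$.
- By downward induction on $j$, the measure $\nu_j(A,y)$ depends on the pool only through $(x_i)_{i\in A}$.

*Step 1: domination.* We show by downward induction that, for every pool,
$$\nu_j(A,y)\le\prod_{i\in A}(1+\Delta_jy_ig_{x_i})\cdot\mu.\tag{7}$$
This is trivial for $j=J$. Let $j<J$, and let $E$ be the final flagged set of a run. Pruning only removes mass, and all factors are nonnegative because $2\Delta_j\le1$. By the induction hypothesis, the output is therefore at most
$$\prod_{i\in E}(1+2\sigma_i\Delta_jy_ig_{x_i})\prod_{i\in A\setminus E}(1+\Delta_jy_ig_{x_i})\cdot\mu.\tag{8}$$

With the pool fixed, the next flagged index is determined by the coins of the previously flagged indices. Its own coin is thus still fair, and replacing its factor preserves the conditional expectation of the product. For each $w$, the product in (8) is consequently a martingale as $E$ grows. Its mean is its initial value, which proves (7).

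*Step 2: few flagged points have coin 0.* Let $L=n^{1-\delta}$ and $N_j=4\rho^2q_j$. Call the pool *regular* if, for all $j<J$ and all $(A,y,\sigma)$ with $|A|\le q_j$, the procedure at level $j$ flags at most $N_j$ indices with coin 0.

We bound the probability that this fails at level $j$. We may assume $q_j\ge1$, since otherwise $A$ is empty. Fix $(A,y,\sigma)$ and a candidate history $e_1,\dots,e_r$ of distinct indices in $A$, with $r\le\lfloor q_{j+1}\rfloor+1$.

For $t\le r$, define a state $(\nu^{(t)},\lambda^{(t)})$ as follows. Start from
$$\big(\nu_{j+1}(\{e_l:l<t,\ \sigma_{e_l}=1\},y),\ \lambda_{j+1}\big).$$
Then apply the updates for all $i\in A\setminus\{e_1,\dots,e_{t-1}\}$ with $i<e_t$, in increasing order and without testing. If the procedure has this history, then $x_{e_t}$ is bad for $(\nu^{(t)},\lambda^{(t)},\Delta_jy_{e_t})$ for every $t$.

The state $(\nu^{(t)},\lambda^{(t)})$ depends only on points $x_i$ with $\sigma_i=1$ or $i<e_t$. Expose all points of $A$ with coin 1 first, and then the remaining ones in increasing order. If $\sigma_{e_t}=0$, the state is determined before $x_{e_t}$ is exposed. By Lemma 1, the conditional probability that $x_{e_t}$ is bad is at most
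$$2e^{-p}\le\exp(-n^{1-5\beta})=e^{-L/\rho^2}.$$
A fixed history with more than $N_j$ zero coins therefore occurs with probability at most $e^{-4Lq_j}$.

There are at most $(4u+1)^{q_j}$ triples $(A,y,\sigma)$, and at most $(u+1)^{q_j}$ histories for each. The product is at most $(10u^2)^{q_j}\le e^{3Lq_j}$. A union bound over these choices and over the levels shows that the pool is regular with probability at least $1-Je^{-L}\ge1-1/n$.

*Step 3: aborts are rare.* Fix a regular pool, a level $j<J$ and a pair $(A,y)$.

If $N_j<1$, no index is ever flagged. Indeed, the first flagged index does not depend on $\sigma$, and giving it coin 0 would contradict regularity.

If $N_j\ge1$, then $m:=\lfloor q_{j+1}\rfloor+1\ge1/(4\rho)$. An aborting run flags $m$ indices, of which at most $N_j=4\rho q_{j+1}\le m/4$ have coin 0. The coins of successively flagged indices are independent and fair, and we extend their sequence with fresh coins if the run ends early. By Hoeffding's inequality,
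$$\mathbb P_\sigma(\text{abort})\le e^{-m/8}\le e^{-1/(32\rho)}.$$

*Step 4: the potential stays small.* Set $\phi_J=3/n$ and
$$\phi_j=\phi_{j+1}+2q\sqrt\eta+e^{-1/(32\rho)}.$$
We claim that on a regular pool, $\Phi_{\lambda_j}(\nu_j(A,y))\le\phi_j$ whenever $|A|\le q_j$. For $j=J$, this is Lemma 4.

Let $j<J$. In a run that does not abort, the last pass starts with potential at most $\phi_{j+1}$ and makes at most $q$ updates, none at a bad point. By monotonicity in $\lambda$, its output satisfies $\Phi_{\lambda_j}\le\phi_{j+1}+2q\sqrt\eta$. An aborting run outputs the zero measure, whose potential is one. Convexity and Step 3 prove the claim.

Since $q\sqrt\eta\le n^{-2}$ and $J$ is constant, $\phi_0\le4/n$ for large $n$. Finally, (7) gives
$$Z(A,y)\ge\nu_0(A,y)(\mathbb S)\ge1-\phi_0\ge1-\frac4n.\qquad∎$$

### B.4 Proof of Corollary 2

Take $g$ and $J$ from Theorem 4 with exponent $2C+1$. Define $t\ge1$ by $e^{-t^2/2}/t=\varepsilon/\alpha$, and set
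$$\tau=\frac\alpha t,\qquad \Delta=\frac{80}{\kappa^2}e^{-t^2/2}=\frac{80\,t\,\varepsilon}{\kappa^2\alpha}.$$
If $c'$ is small enough, then $t$ exists and $n^{-C}\le\Delta\le2^{-J}$. Also $t^2\le2\ln(\alpha/\varepsilon)$.

Write points as $(x_0,x)\in\mathbb R\times\mathbb R^n$. Choose $b$ with $\mathbb P(|x_0|\le b)=2\alpha$, and note that $b\ge\alpha$. Consider the environments
$$f^0=\operatorname{sign}(x_0)\,\mathbf 1\{|x_0|>b\},\qquad f^w=f^0+\Delta g(\langle w,x\rangle)\,\mathbf 1\{|x_0|\le\tau\kappa/4\}.$$
Under $f^0$, every classifier has error at least $\alpha$, and $\operatorname{sign}(x_0)$ attains this value.

Under $f^w$, let $z=\langle w,x\rangle$ and $h=\operatorname{sign}(x_0+\tau z)$. The probability that $h$ errs on the region $|x_0|>b$ is at most
$$\mathbb P(b<|x_0|\le\tau|z|)\le\sqrt{2/\pi}\;\tau\,\mathbb E(|z|-t)_+\le\tau e^{-t^2/2}.$$

The slab $|x_0|\le\tau\kappa/4$ has mass at least $\tau\kappa/10$. Inside it, $h=\operatorname{sign}(z)$ unless $|z|\le\kappa/4$, an event of probability at most $\kappa/4$. So $\mathbb E[g(z)h\mid x_0]\ge\kappa/2$ there. Altogether,
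$$\operatorname{err}_{f^w}(h)\le\alpha+\tau e^{-t^2/2}-\frac{\tau\Delta\kappa^2}{40}=\alpha-\tau e^{-t^2/2}=\alpha-\varepsilon.$$

Labels outside the slab have the same law under $f^0$ and $f^w$. The likelihood ratio of the mixture on a revealed set is therefore $Z(A,y)$, where $A$ consists of the revealed points inside the slab. As in the proof of Theorem 3, distinguishing the two cases takes more than
$$\frac{n}{2048\Delta^2}=\Omega\Big(\frac{n\alpha^2}{\varepsilon^2\ln(\alpha/\varepsilon)}\Big)$$
labels. ∎

### B.5 Deterministic labels

Fix $n$, $u$ and an environment $f$. Partition $\mathbb R^n$ into finitely many Borel cells of Gaussian mass at most $\zeta$. Give each cell an independent uniform variable on $[-1,1]$. Let $\hat f(x)=1$ if the variable of the cell containing $x$ is at most $f(x)$, and $\hat f(x)=-1$ otherwise. Then $\mathbb E\hat f(x)=f(x)$.

With probability at least $1-u^2\zeta$, the pool points lie in distinct cells. On this event their labels under $\hat f$, averaged over $\hat f$, have the same law as under $f$.

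For a fixed classifier $h$, Hoeffding's inequality gives
$$\mathbb P\big(|\operatorname{err}_{\hat f}(h)-\operatorname{err}_f(h)|>t\big)\le2e^{-2t^2/\zeta}.$$
Halfspaces have a finite $t$-net in $L^1(\gamma)$ for every $t>0$. Hence $\operatorname{OPT}(\hat f)\to\operatorname{OPT}(f)$ in probability as $\zeta\to0$.

Letting $\zeta\to0$, an algorithm that estimates $\operatorname{OPT}$ to accuracy $\varepsilon$ in all $\pm1$-valued environments also estimates it to accuracy $2\varepsilon$ in all environments, with the same success probability. The lower bounds for estimation therefore hold for deterministic labels, with different constants. ∎
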